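# Exactness Characterizes Weight-Independent Pseudolikelihood Bounds for Singleton Scores with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed Learning (DecL) compares each gold output only with outputs that differ from it inside a small block of variables. Its exactness theory assumes separable data. We show that exactness also governs learning from noisy labels, for log-linear models with singleton scores and arbitrary hard constraints. The excess block pseudolikelihood loss bounds the excess global log-loss, with a constant independent of the weights, if and only if the decomposition is exact for the Hamming loss. If it is exact for all subadditive losses and its blocks contain at most $k$ of the $n$ variables, the constant is $n^{O(k^2)}$. For fixed $k$ and a well-specified model, one convex local objective then learns the label distribution and a near-optimal MAP predictor in polynomial time, with logarithmic dependence on the size of the weights. No mixing assumption is made, and the result covers output spaces whose likelihood is NP-hard to approximate.

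## 1. Introduction

Global learning (GL) of a structured predictor maximizes or sums over the whole output space for every training example. Samdani and Roth (2012) proposed to vary one block of output variables at a time, holding the rest at their gold values. They call a decomposition into blocks *exact* when local and global learning accept the same weights. They contrast this finite-data property with the asymptotic consistency of pseudolikelihood. Their guarantees need perfectly separable data, and so leave open what exactness is worth when labels are noisy.

We answer this question for singleton scores with constraints, when labels follow the corresponding conditional random field. The probabilistic form of DecL is block pseudolikelihood. We show that its excess loss controls the global excess loss uniformly over the weights precisely when the decomposition is exact for the Hamming loss (Theorem 1). Our main result makes this quantitative. If the blocks have size at most $k$ and are exact for all subadditive losses, the guarantee Samdani and Roth state for their constrained spaces, the two losses are within a factor $n^{O(k^2)}$ (Theorem 2). For fixed $k$ and a well-specified model, this gives polynomial-time learning without global inference (Theorem 3). We do not obtain a polynomial factor from exactness for the Hamming loss alone.

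Pseudolikelihood and its block versions go back to Besag (1975) and Lindsay (1988), and Sontag et al. (2010) gave a consistent max-margin analogue. The finite-sample analyses we know of take one of three routes.

- Some depend on the smallest eigenvalue of a local Hessian (Bradley & Guestrin, 2012), which can be exponentially small in the weights.
- Some bound the weights and pay exponentially in that bound, as for Ising models (Vuffray et al., 2016; Klivans & Meka, 2017). Recent work under hard constraints estimates few parameters from one sample (Bhattacharya & Ramanan, 2020; Galanis et al., 2023).
- The closest work, by Koehler et al. (2023), reduces the problem to an entropy factorization inequality restricted to the model family. Weight-independent inequalities of this kind come from the analysis of local Markov chains, for matroids (Anari et al., 2019; Cryan et al., 2019) and for fractionally log-concave distributions (Alimohammadi et al., 2021).

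We prove the restricted inequality from exactness alone, including on spaces where no efficient sampler exists unless NP = RP.

Sec. 2 fixes the model, Sec. 3 explains why local learning can fail, and Sec. 4 defines the estimator. Sec. 5 states the results, and Sec. 6 gives an example with an intractable likelihood. All proofs are in the supplement.

## 2. Problem Setting

Let $\mathcal Y\subseteq\{0,1\}^n$ be a nonempty output space, given by arbitrary constraints. For a vector $a$, write $|a|=\|a\|_1$.

**Inference:** An input $x$ determines a feature matrix $\Phi(x)\in\mathbb R^{n\times d}$. Weights $w\in\mathbb R^d$ give the singleton score $\theta\cdot y$, where $\theta=\Phi(x)w$. A MAP prediction maximizes this score over $\mathcal Y$.

**Noisy labels:** Given $x$, the label is drawn from
$$\mu_\theta(y)=\frac{e^{\theta\cdot y}}{\sum_{z\in\mathcal Y}e^{\theta\cdot z}},\qquad y\in\mathcal Y .$$
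The scale of $\theta$ is the inverse temperature. Different coordinates may have very different scales.

**Evaluation:** We compare true scores $\theta$ with learned scores $\theta'$ using the KL divergence and the squared Hellinger distance $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Recall that $h^2\le\min(2,\mathrm{KL})$. We also use the MAP regret
$$R(\theta,\theta')=\max_{y\in\mathcal Y}\theta\cdot y-\theta\cdot\hat y ,$$
where $\hat y$ is any maximizer of $\theta'\cdot y$. Thus $\hat y$ has $e^{-R}$ times the probability of the true mode, however small that probability is.

## 3. Structured Prediction: Learning from Noisy Labels

**Global Learning** Maximum likelihood minimizes the average of $-\log\mu_{\theta'}(y)$. Its excess population loss at an input is $\mathrm{KL}(\mu_\theta\|\mu_{\theta'})$. It needs the normalizing sum over $\mathcal Y$.

**Local Learning** Conditioning on most variables removes this sum, but may also remove the information. Take $\mathcal Y=\{00,01,11\}$ and $\theta=(t,-t)$. Single flips connect $\mathcal Y$, so ordinary pseudolikelihood is consistent. Yet it compares the two likely outputs only through $01$, whose probability is of order $e^{-t}$. A constant error in their odds therefore changes its population loss by only $O(e^{-t})$.

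## 4. Decomposed Learning with Noisy Labels

**Definition 1.** *A **decomposition** $\mathcal S$ is a nonempty family of nonempty blocks $s\subseteq\{1,\dots,n\}$, each of size at most $k$. A **move at** $y\in\mathcal Y$ is a nonzero vector $a$ such that $y+a\in\mathcal Y$ and the support of $a$ lies in a block. A **fiber** of $s$ is a maximal set of feasible outputs that agree outside $s$.*

There are at most $n^k$ blocks and at most $n^k$ moves at any output. A fiber has at most $2^k$ elements. DecL-$k$ uses all blocks of size $k$.

Given examples $(x^j,y^j)_{j=1}^m$, we minimize the convex objective
$$L(w)=-\frac1m\sum_{j=1}^m\sum_{s\in\mathcal S}\log\mu_{\Phi(x^j)w}\big(y^j\mid y^j_{-s}\big).\tag{1}$$
Evaluating it involves only the gold outputs and the moves at them. Its excess population loss at an input is
$$D_{\mathcal S}(\theta,\theta')=\sum_{s\in\mathcal S}\ \sum_{\text{fibers }F\text{ of }s}\mu_\theta(F)\,\mathrm{KL}\big(\mu_\theta(\cdot\mid F)\,\|\,\mu_{\theta'}(\cdot\mid F)\big).$$
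Define $H_{\mathcal S}(\theta,\theta')$ in the same way, with $h^2$ in place of KL. Then $H_{\mathcal S}\le D_{\mathcal S}$.

## 5. Theoretical Analysis

We first recall two notions from Samdani and Roth. Let $\Delta\ge0$ be a loss on the cube with $\Delta(y,y)=0$. For a dataset, let $W^*$ be the set of weights under which every gold output $y$ outscores every $z\in\mathcal Y$ by at least $\Delta(y,z)$. Let $W^{dec}$ impose this only when $z-y$ is a move at $y$.

**Exactness:** $\mathcal S$ is *exact for $\Delta$* if $W^{dec}=W^*$ for every feature map and every dataset with $W^*\ne\emptyset$.

**Subadditivity:** $\Delta$ is *subadditive* if $\Delta(y,z)\le\Delta(y,z^1)+\Delta(y,z^2)$ whenever the support of $z-y$ is the union of the supports of $z^1-y$ and $z^2-y$. We require this on the whole cube. The Hamming loss is subadditive.

Exactness has the following combinatorial forms.

**Observation 1 (Cones).** *$\mathcal S$ is exact for the Hamming loss if and only if, for all $y,z\in\mathcal Y$, the vector $z-y$ is a nonnegative combination of moves at $y$. Equivalently, the endpoints of every edge of $\operatorname{conv}(\mathcal Y)$ differ within one block.*

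**Observation 2 (Partitions).** *$\mathcal S$ is exact for all subadditive losses if and only if, for all $y,z\in\mathcal Y$, the vector $z-y$ is a sum of moves at $y$ with disjoint supports.*

Observation 1 is the classical description of exact neighborhoods in linear optimization. The "if" part of Observation 2 is Corollary 1 of Samdani and Roth for singleton scores.

**Theorem 1.** *For singleton scores on $\mathcal Y$, the following are equivalent.*

*(a) $\mathcal S$ is exact for the Hamming loss.*

*(b) For some finite $C$, $\mathrm{KL}(\mu_\theta\|\mu_{\theta'})\le C\,D_{\mathcal S}(\theta,\theta')$ for all $\theta,\theta'\in\mathbb R^n$.*

*(c) For some finite $C$, $h^2(\mu_\theta,\mu_{\theta'})\le C\,H_{\mathcal S}(\theta,\theta')$ for all $\theta,\theta'\in\mathbb R^n$.*

Here $C$ may depend on $\mathcal Y$ in an uncontrolled way. The main theorem removes that dependence.

**Theorem 2.** *Suppose that $\mathcal S$ has blocks of size at most $k$ and is exact for all subadditive losses. Put $C=(16n)^{11k^2}$. Then, for all $\theta,\theta'\in\mathbb R^n$,*
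$$\mathrm{KL}(\mu_\theta\|\mu_{\theta'})\le C\,D_{\mathcal S}(\theta,\theta'),$$
$$h^2(\mu_\theta,\mu_{\theta'})\le C\,H_{\mathcal S}(\theta,\theta'),\qquad \min\{1,R(\theta,\theta')^2\}\le C\,H_{\mathcal S}(\theta,\theta').$$

These inequalities hold at each input separately. They therefore apply to any parameterization of the singleton scores, linear or not.

### 5.1. Expressing Global Comparisons by Likely Moves

Call $y$ *$\eta$-stable for $\theta$* if $\theta\cdot a\le\eta$ for every move $a$ at $y$. A sample from $\mu_\theta$ is usually $O(k\log n)$-stable. To learn the odds between two such outputs $y$ and $z$, we want to express $z-y$ through moves whose odds are visible in the data.

The partition in Observation 2 does not suffice. Many of its parts may each gain about $\eta$, while one part loses about $n\eta$ and is never observed. Walking from $y$ to $z$ does not suffice either, since the intermediate outputs may be exponentially unlikely. The next lemma avoids both problems by allowing cancellation.

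**Lemma 1.** *Under the assumptions of Theorem 2, let $\eta>0$ and let $y,z$ be $\eta$-stable for $\theta$. Then $z-y$ is a signed sum of at most $(2n)^{3k^2}$ moves $b$ at $y$, with repetition allowed, each satisfying $\theta\cdot b\ge-3k\eta$.*

The proof rounds the scores to multiples of $\eta$. It then goes from $y$ to $z$ by repeatedly taking a maximal step with the best gain per changed variable. After rounding, this ratio has only $O(k^2)$ possible values. Each step can be undone at the cost of a factor $2n$ in the number of terms.

The chain of steps resembles the principal partition of a polymatroid (Fujishige, 1980), and the rounding is in the spirit of cost scaling. Unstable outputs are handled by canonical paths (Jerrum & Sinclair, 1989).

### 5.2. Learning from a Finite Sample

**Theorem 3.** *Let $\mathcal S$ and $C$ be as in Theorem 2. Let the inputs be i.i.d. from any distribution, with every row of $\Phi(x)$ of $\ell_1$ norm at most $1$. Let the labels follow $\mu_{\Phi(x)w^*}$, where $w^*\in[-B,B]^d$ and $B\ge1$. Suppose $\hat w$ minimizes (1) over $[-B,B]^d$ to within $1/m$. Write $\theta=\Phi(x)w^*$ and $\theta'=\Phi(x)\hat w$. With probability at least $1-\delta$, both $\mathbb E_x h^2(\mu_\theta,\mu_{\theta'})$ and $\mathbb E_x\min\{1,R(\theta,\theta')^2\}$ are at most*
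$$\frac{C\,|\mathcal S|}{m}\Big(3+2d\log(2Bkm)+2\log\frac1\delta\Big).$$

Given a feasibility test for $\mathcal Y$, the ellipsoid method finds $\hat w$ in time polynomial in $n^k$, $d$, $m$ and $\log B$. Given also one feasible output, MAP prediction takes polynomial time for fixed $k$. Indeed, exactness lets us find an improving move whenever an output is not optimal, and for 0/1 problems this suffices for optimization (Schulz et al., 1995).

**Corollary 1.** *Theorems 2 and 3 apply to DecL-$k$ in the following cases, with $k$ replaced by $n$ if it is larger.*

*(a) $\mathcal Y$ is given by $r$ OR constraints, and $k=r+1$.*

*(b) $\mathcal Y$ is given by $r$ linear equations or inequalities with integer coefficients of absolute value at most $M$, and $k=(2rM+1)^r$.*

*(c) $\mathcal Y$ is the set of bases of a matroid, and $k=2$.*

For matroids, the Markov chain results cited in Sec. 1 give much better constants.

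## 6. An Example with an Intractable Likelihood

One might expect exactness to make probabilistic inference easy, which would explain Theorem 3. The following example shows that it does not.

**Proposition 1.** *There is a family of output spaces, given by OR constraints on three variables, on which DecL-39 is exact for all subadditive losses, and for which $|\mathcal Y|$ has no fully polynomial randomized approximation scheme unless NP = RP.*

Since $\mu_0(y)=1/|\mathcal Y|$, even the likelihood of one example is hard to approximate on these spaces. The uniform distribution on them has a hard antiferromagnetic Ising model as a marginal, so approximate sampling is hard as well (Sly & Sun, 2012). Theorem 3 nevertheless learns their weights in polynomial time, and MAP prediction remains polynomial.

## 7. Conclusion

For singleton scores with constraints, exactness for the Hamming loss is precisely the condition under which block pseudolikelihood controls the global loss at all weights. With bounded blocks and exactness for all subadditive losses, the control is polynomial, and it yields efficient learning of well-specified models from noisy labels.

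We have not shown that the exponent $O(k^2)$ is necessary, and the constants are too large to guide practice. We also leave open whether a polynomial bound holds when only the cone condition of Observation 1 is available.

## Supplement: Proofs

### A. Proofs of the Observations

Exactness for $\Delta$ is equivalent to the following implication, for all $y\in\mathcal Y$ and $\theta\in\mathbb R^n$:
$$\theta\cdot a+\Delta(y,y+a)\le0\ \text{ for all moves } a \text{ at } y\quad\Longrightarrow\quad\theta\cdot(z-y)+\Delta(y,z)\le0\ \text{ for all } z\in\mathcal Y.\tag{2}$$
For one direction, apply (2) to each example. For the other, take a single example with $\Phi=I$. It is separated by a large multiple of $2y-1$.

**Observation 1.** For the Hamming loss, $\Delta(y,z)=(1-2y)\cdot(z-y)$ is linear in $z-y$. By Farkas' lemma, (2) then says that every $z-y$ lies in the cone generated by the moves at $y$. The cone generated by all $z-y$ has the edge directions at $y$ as its extreme rays. Two positively parallel vectors with entries in $\{0,\pm1\}$ are equal, so the condition says that every edge direction at $y$ is a move. ∎

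Moves at $y$ never have opposite signs in a coordinate. Hence
$$z-y=\sum_b c_b\,b\ \text{ with } c_b\ge0\quad\Longrightarrow\quad\sum_b c_b\le|z-y|\le n.\tag{3}$$

**Observation 2.** Given a partition of $z-y$ into moves, sum the local inequalities in (2) and use subadditivity.

Conversely, fix $y$. Give the support of each move at $y$ a price equal to its size, and make every single coordinate available at price $2$. Let $\Delta(y,u)$ be the least price of a cover of the support of $u-y$. For other first arguments, use the Hamming loss. This $\Delta$ is subadditive, and $\Delta(y,y+a)=|a|$ for each move $a$ at $y$.

With $\theta=2y-1$, the left side of (2) holds. Exactness gives $\Delta(y,z)\le|z-y|$. A cover of that price uses only supports of moves, and covers each coordinate of the support of $z-y$ once and no other coordinate. It is the required partition. ∎

### B. Proof of Lemma 1

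Rescale so that $\eta=1$, and assume $y\ne z$. Let $D$ be the support of $z-y$. Call $U\subseteq D$ *feasible* if flipping $U$ in $y$ gives an element of $\mathcal Y$. For $E\subseteq D$, put
$$\theta(E)=\sum_{i\in E}\theta_i(z_i-y_i),\qquad c(E)=\sum_{i\in E}\lfloor\theta_i(z_i-y_i)\rfloor .$$
For nonempty $E$ we have $\theta(E)-|E|<c(E)\le\theta(E)$.

An *extension* of a feasible set $U$ is a nonempty $E\subseteq D\setminus U$ with $U\cup E$ feasible. It is *small* if it lies in a block. By Observation 2, every extension of $U$ is a disjoint union of small extensions of $U$.

For feasible $U\ne D$, let $\rho(U)$ be the maximum of $c(E)/|E|$ over the extensions of $U$. A small extension attains this maximum, so $\rho(U)$ is a fraction with denominator at most $k$.

Stability of $y$ gives $\rho(\emptyset)\le1$. Stability of $z$, together with a partition into moves at $z$, gives $\theta(D\setminus U)\ge-|D\setminus U|$. Since $D\setminus U$ is an extension of $U$, it follows that $\rho(U)>-2$.

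**A short chain.** Start with $U_0=\emptyset$. While $U_j\ne D$, put $\rho_j=\rho(U_j)$. Choose an inclusion-maximal extension $E_j$ of $U_j$ with ratio $\rho_j$, and set $U_{j+1}=U_j\cup E_j$.

If $E$ extends $U_{j+1}$, then $E_j\cup E$ extends $U_j$. By maximality, its ratio is strictly below $\rho_j$, and so is the ratio of $E$. Thus $\rho_{j+1}<\rho_j$. The interval $(-2,1]$ contains at most $\sum_{q\le k}3q\le3k^2$ fractions with denominator at most $k$. Hence $U_J=D$ for some $J\le3k^2$.

**Moving back along the chain.** For $j<J$, define the deficit
$$\operatorname{def}_j(E)=\rho_j|E|-c(E).$$
It is additive over disjoint sets, nonnegative on extensions of $U_j$, and zero on $E_j$. Call a small extension $E$ of $U_j$ *$j$-admissible* if $\operatorname{def}_j(E)\le k(\rho_j+2)$.

Any extension of $U_j$ with deficit at most $k(\rho_j+2)$ splits into $j$-admissible sets, because the deficits of its parts are nonnegative. In particular, $E_j$ does.

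If $E$ is $(j+1)$-admissible, then
$$\operatorname{def}_j(E_j\cup E)=\operatorname{def}_{j+1}(E)+(\rho_j-\rho_{j+1})|E|\le k(\rho_j+2).$$
So $E_j\cup E$ also splits into $j$-admissible sets. Therefore $\mathbf 1_E=\mathbf 1_{E_j\cup E}-\mathbf 1_{E_j}$ is a signed sum of at most $2n$ indicators of $j$-admissible sets. By induction, the indicator of a $j$-admissible set is a signed sum of at most $(2n)^j$ indicators of $0$-admissible sets.

The sets $E_0,\dots,E_{J-1}$ partition $D$, and together they split into at most $n$ admissible sets. Hence $\mathbf 1_D$ is a signed sum of at most $n(2n)^{J-1}\le(2n)^{3k^2}$ indicators of $0$-admissible sets.

Each such set $E$ is the support of a move at $y$, and
$$\theta(E)\ge c(E)\ge-2k-\rho_0(k-|E|)\ge-3k .$$
Multiplying coordinate $i$ by $z_i-y_i$ turns the indicators into the required moves. ∎

### C. From Likely Moves to the Inequalities

Fix $\eta=\log(8n^k)$. Consider the following property, with constants $A\ge2$ and $\Lambda\ge0$.

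**(T)** For every $\theta$ and all $y,z$ that are $(\eta+1)$-stable for $\theta$, we can write $z-y=\sum_b c_b\,b$ with $\sum_b|c_b|\le A$, using only moves $b$ at $y$ with $\theta\cdot b\ge-\Lambda$.

**Lemma 2.** *Suppose that $\mathcal S$ is exact for the Hamming loss and satisfies (T). Put $\Gamma=A^2e^\Lambda$. Then the three inequalities of Theorem 2 hold with $C=3016\cdot4^k\,nk|\mathcal S|\,\Gamma$.*

*Proof.* Write $\mu=\mu_\theta$, $\mu'=\mu_{\theta'}$, $v=\theta'-\theta$ and $[t]=\min(1,|t|)$. Define
$$\mathcal E(y)=\sum_{a\text{ move at }y}\min\big\{1,e^{\max(\theta\cdot a,\ \theta'\cdot a)}\big\}\,[v\cdot a]^2,\qquad\mathcal E=\sum_y\mu(y)\,\mathcal E(y).$$

**Step 1: $\mathcal E$ is controlled locally.** Let $y$ and $y+a$ lie in a fiber $F$, and put $\alpha=\theta\cdot a$ and $\beta=\theta'\cdot a$. With $\lambda^2=\mu(F)/\mu'(F)$, the contribution of $F$ to $H_{\mathcal S}$ is $\sum_{u\in F}\big(\sqrt{\mu(u)}-\lambda\sqrt{\mu'(u)}\big)^2$.

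Keep the terms $u=y$ and $u=y+a$, and minimize over $\lambda$. The contribution is at least
$$\mu(y)\frac{(e^{\alpha/2}-e^{\beta/2})^2}{1+e^\beta}\ \ge\ \frac{\mu(y)}{13}\min\{1,e^{\max(\alpha,\beta)}\}\,[\beta-\alpha]^2 .$$
Here we used $1-e^{-|t|/2}\ge(1-e^{-1/2})[t]$ and $(1-e^{-1/2})^2>2/13$. A fiber has at most $4^k$ ordered pairs, so
$$\mathcal E\le13\cdot4^kH_{\mathcal S}.\tag{4}$$

Put $\sigma=\sqrt{2\Gamma\mathcal E}$. Steps 2–5 assume $\sigma\le1$.

**Step 2: stable outputs.** Give each output $u$ that is not $\eta$-stable for $\theta$ a parent $u^+$, reached by a move of gain greater than $\eta$. This defines a forest whose roots are the $\eta$-stable outputs. The children of $u$ have total mass at most $n^ke^{-\eta}\mu(u)=\mu(u)/8$. Hence
$$\mu(\text{descendants of }u\text{ at depth }t)\le8^{-t}\mu(u),\tag{5}$$
and the roots have mass at least $7/8$.

By Markov's inequality, some root $y_0$ has $\mathcal E(y_0)\le2\mathcal E$. If $b$ is a move at $y_0$ with $\max(\theta\cdot b,\theta'\cdot b)\ge-\Lambda$, then $[v\cdot b]^2\le2\mathcal Ee^\Lambda=(\sigma/A)^2<1$. Thus $|v\cdot b|\le\sigma/A$. In particular, $y_0$ is $(\eta+1)$-stable for $\theta'$ as well as for $\theta$.

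Define $f(z)=v\cdot(z-y_0)$. Applying (T) once for $\theta$ and once for $\theta'$ gives
$$|f(z)|\le\sigma\quad\text{whenever $z$ is $\eta$-stable for $\theta$ or for $\theta'$.}\tag{6}$$

If $y^*$ maximizes $\theta\cdot y$ and $\hat y$ maximizes $\theta'\cdot y$, both satisfy (6). So $R\le f(\hat y)-f(y^*)\le2\sigma$, and $R^2\le8\Gamma\mathcal E$.

**Step 3: the remaining mass of $\mu$.** Let $g(t)$ be either $[t]$ or $\min(|t|,\sqrt{|t|})$. Both functions are subadditive and at most $|t|$. Let $a_0,a_1,\dots$ be the moves leading from $y$ to its root. By (6) and Cauchy–Schwarz,
$$g(f(y))^2\le2\sigma^2+2\sum_{t\ge0}2^{t+1}g(v\cdot a_t)^2 .$$
Average over $y$, and group the $t$-th terms by the $t$-th ancestor $u$ of $y$. By (5),
$$\sum_y\mu(y)\,g(f(y))^2\le2\sigma^2+\frac{16}3\sum_{u\text{ not a root}}\mu(u)\,g\big(v\cdot(u^+-u)\big)^2.\tag{7}$$
For $g=[\cdot]$, the last sum is at most $\mathcal E$, because each move to a parent has positive gain. Since $\Gamma\ge4$,
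$$Q:=\sum_y\mu(y)[f(y)]^2\le6\Gamma\mathcal E .$$

**Step 4: mass that $\mu'$ adds.** Let $\nu=\mu e^f$, which is proportional to $\mu'$. Build the forest of Step 2 for $\theta'$ instead, so that (5) holds for $\nu$.

By (6), every root has $f\le1$. Each output with $f>1$ therefore lies in the subtree of some $u$ with $f(u)>1\ge f(u^+)$. This subtree has $\nu$-mass at most $\frac87\nu(u)$. There are two cases.

- If $f(u)\le2$, then $\nu(u)\le e^2\mu(u)[f(u)]^2$.
- If $f(u)>2$, put $a=u-u^+$. Then $v\cdot a>1$ and $\theta\cdot a<\theta'\cdot a<0$. Hence $\nu(u)=\nu(u^+)e^{\theta'\cdot a}\le e\,\mu(u^+)e^{\theta'\cdot a}$. This is $e$ times the term of $\mathcal E$ for the move $a$ at $u^+$.

Distinct $u$ use distinct terms, so
$$V:=\nu(\{f>1\})\le\tfrac87\,(e^2Q+e\,\mathcal E)\le52\Gamma\mathcal E .$$

**Step 5: the two divergences.** We have
$$\|\sqrt\mu-\sqrt\nu\|_2^2=\sum_y\mu(y)\big(1-e^{f(y)/2}\big)^2\le Q+V .$$
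Since $\sqrt\mu$ is a unit vector, normalizing $\sqrt\nu$ at most doubles their distance. Hence $h^2(\mu,\mu')\le232\,\Gamma\mathcal E$. With (4), this proves the Hellinger bound, and Step 2 proves the regret bound.

For KL, take $g(t)^2=\min(t^2,|t|)$. The inequality $\log r\le r-1$ gives
$$\mathrm{KL}(\mu\|\mu')=\log\sum_y\nu(y)-\sum_y\mu(y)f(y)\le\sum_y\mu(y)\big(e^{f(y)}-1-f(y)\big)\le V+\sum_y\mu(y)\,g(f(y))^2 .$$

It remains to bound the last sum in (7), in the forest for $\theta$. Put $q=\mu(u)/(\mu(u)+\mu(u^+))\le1/2$ and $t=v\cdot(u-u^+)$. The KL divergence between $\mu$ and $\mu'$, both conditioned on $\{u,u^+\}$, is
$$K(t)=\log(1-q+qe^t)-qt .$$
We have $K(0)=K'(0)=0$ and $K''(r)\ge q(1-q)e^{-|r|}$. Therefore
$$K(t)\ge q(1-q)\big(e^{-|t|}-1+|t|\big)\ge\frac{q\,g(t)^2}{2e}.$$
By the chain rule, a fiber containing $u$ and $u^+$ contributes at least $(\mu(u)+\mu(u^+))K(t)$ to $D_{\mathcal S}$. A fiber contains at most $2^k$ choices of $u$. So the last sum in (7) is at most $2e\,2^kD_{\mathcal S}$. Using (4) and $H_{\mathcal S}\le D_{\mathcal S}$,
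$$\mathrm{KL}(\mu\|\mu')\le56\Gamma\mathcal E+29\cdot2^kD_{\mathcal S}\le750\cdot4^k\,\Gamma D_{\mathcal S}.$$

**Step 6: the case $\sigma>1$.** Now (4) gives $1<26\cdot4^k\Gamma H_{\mathcal S}$. The Hellinger and regret bounds follow, because their left sides are at most $2$.

For KL, Observation 1 and (3) give
$$-\log\mu'(y)\le n+\max_{z\in\mathcal Y}\theta'\cdot(z-y)\le n+n\sum_{s\in\mathcal S}\big(-\log\mu'(y\mid y_{-s})\big).$$
The second inequality uses $\max(0,\theta'\cdot b)\le-\log\mu'(y\mid y_{-s})$ for a move $b$ supported in $s$.

Take expectations under $\mu$. Each block has conditional entropy at most $k$, so
$$\mathrm{KL}(\mu\|\mu')\le n(1+k|\mathcal S|)+nD_{\mathcal S}\le53\cdot4^k\,nk|\mathcal S|\,\Gamma D_{\mathcal S}.\qquad∎$$

### D. Proofs of Theorems 1 and 2

**Theorem 2.** Lemma 1 gives (T) with $A=(2n)^{3k^2}$ and $\Lambda=3k(\eta+1)$. Hence
$$\Gamma=(2n)^{6k^2}(8e\,n^k)^{3k}\le2^{6k^2+14k}\,n^{9k^2}.$$
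Since $|\mathcal S|\le n^k$, the constant in Lemma 2 is at most $2^{6k^2+17k+12}\,n^{9k^2+k+1}\le(16n)^{11k^2}$. ∎

**Theorem 1.** Assume (a). For each pair $y,z$, fix a representation $z-y=\sum c_b\,b$ by moves at $y$ with positive coefficients. Let $\gamma>0$ be a lower bound on all these coefficients.

Suppose $y$ and $z$ are $(\eta+1)$-stable. Applying (3) at $z$ gives $\theta\cdot(z-y)\ge-n(\eta+1)$. Applying it at $y$ then gives $c_b\,\theta\cdot b\ge-2n(\eta+1)$ for every $b$ in the representation. Thus (T) holds with $A=2n$ and $\Lambda=2n(\eta+1)/\gamma$. Lemma 2 proves (b) and (c).

Now suppose (a) fails. By Observation 1, $\operatorname{conv}(\mathcal Y)$ has an edge $\{y,z\}$ whose endpoints share no fiber. Choose $\theta_0$ whose only maximizers are $y$ and $z$, and a coordinate $i$ where they differ. Let $\theta=t\theta_0$ and $\theta'=\theta+e_i$, with $t\to\infty$.

Both distributions concentrate on $\{y,z\}$, with odds $1$ and $e^{\pm1}$ respectively. Their KL and Hellinger distances therefore stay bounded away from zero.

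On each fiber, the ratio of the two conditional distributions lies in $[1/e,e]$. On a fiber containing $y$ or $z$, both converge to the same point mass, so their KL divergence tends to zero. All other fibers have vanishing mass. Hence $H_{\mathcal S}\le D_{\mathcal S}\to0$, and both (b) and (c) fail. ∎

### E. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** We use the standard Hellinger argument for likelihood estimators (van de Geer, 2000). Put
$$\bar H(w)=\mathbb E_xH_{\mathcal S}\big(\Phi(x)w^*,\Phi(x)w\big),\qquad r_s(x,y)=\frac{\mu_{\Phi(x)w}(y\mid y_{-s})}{\mu_{\Phi(x)w^*}(y\mid y_{-s})}.$$
By the arithmetic–geometric mean inequality,
$$\mathbb E\prod_s r_s^{1/(2|\mathcal S|)}\le\frac1{|\mathcal S|}\sum_s\mathbb E\sqrt{r_s}=1-\frac{\bar H(w)}{2|\mathcal S|}.$$

Take a net of $[-B,B]^d$ with radius $1/(km)$ in $\ell_\infty$ and at most $(2Bkm)^d$ points. Multiply the last inequality over the $m$ independent examples, and apply Markov's inequality and a union bound. With probability at least $1-\delta$, every net point $w$ satisfies
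$$\bar H(w)\le L(w)-L(w^*)+\frac{2|\mathcal S|}m\Big(d\log(2Bkm)+\log\frac1\delta\Big).$$

Moving from $\hat w$ to its nearest net point changes each log conditional probability by at most $1/m$. It therefore changes each of $L$ and $\bar H$ by at most $|\mathcal S|/m$. Also $L(\hat w)\le L(w^*)+1/m$. Hence
$$\bar H(\hat w)\le\frac{|\mathcal S|}m\Big(3+2d\log(2Bkm)+2\log\frac1\delta\Big).$$
Apply Theorem 2 at each input. ∎

**Corollary 1.** In each case we verify the condition of Observation 2.

(a) Exactness here is Corollary 2 of Samdani and Roth. To see the partition, consider each clause that has no literal true in both $y$ and $z$. Join a variable that satisfies it in $y$ to a variable that satisfies it in $z$. This gives a graph on the support of $z-y$ with at most $r$ edges. Its components have at most $r+1$ vertices, and flipping any one component preserves every clause.

(b) Let $G$ be the constraint matrix. Every integer kernel vector of $[G\ \ I]$ is a sign-compatible sum of integer kernel vectors of $\ell_1$ norm at most $(2rM+1)^r$ (Eisenbrand et al., 2018). Apply this to $(z-y,\ G(y-z))$. The resulting parts $a$ of $z-y$ have disjoint supports. Each coordinate of $G(y+a)$ lies between those of $Gy$ and $Gz$, so each $y+a$ is feasible.

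(c) For two bases $y,z$ there is a bijection from $y\setminus z$ to $z\setminus y$ such that each single exchange in $y$ gives a basis (Brualdi, 1969). ∎

### F. Proof of Proposition 1

Take a 19-regular graph, with a variable $t_i$ for each vertex. For each edge $ij$, introduce two pairs of new variables. Each pair $(p,q)$ has the constraints
$$\ell_i\vee p\vee q,\qquad\ell_j\vee\neg p\vee\neg q .$$
For the first pair, $(\ell_i,\ell_j)=(t_i,t_j)$. For the second, $(\ell_i,\ell_j)=(\neg t_i,\neg t_j)$.

Given $t$, the two pairs have $(2+t_i+t_j)(4-t_i-t_j)$ feasible settings. This is $8$ if $t_i=t_j$ and $9$ otherwise. Up to a known factor, $|\mathcal Y|$ is therefore the partition function of the zero-field antiferromagnetic Ising model with $\tanh|\beta|=1/17$.

Since $1/17>1/18$, this model is in the non-uniqueness regime of the 19-regular tree. In that regime, its partition function on 19-regular graphs has no fully polynomial randomized approximation scheme unless NP = RP (Sly & Sun, 2012, Theorem 2).

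It remains to check Observation 2. Call a pair *free* in states $01$ and $10$. Say that it *leans on $i$* in state $00$ and *on $j$* in state $11$. An output is feasible exactly when every leaning pair has a true literal at the vertex it leans on.

Let $y,z\in\mathcal Y$. For each vertex $i$ where they differ, form a move consisting of:

- the variable $t_i$;
- one differing bit of each pair that leans on $i$ in $y$ (such a bit exists, since the pair's literal at $i$ is false in $z$);
- the differing bit of each pair that is free in $y$ and leans on $i$ in $z$.

This move is feasible at $y$. It changes at most one bit in each of the 38 pairs at $i$, so its size is at most 39. No pair is used by two such moves.

Each remaining differing bit of a pair that leans in $y$ is a move by itself, because flipping it frees the pair. For each remaining pair that is free in $y$, flip its differing bits together. The pair is then free, or leans on a vertex where $y$ and $z$ agree, so this is feasible too. These moves partition $z-y$. ∎
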